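# How Many Restarts Does Equilibrium Tracking Need? Tight Bounds for Non-stationary Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a learner in a non-stationary game must abandon the equilibrium it has committed to. Existing algorithms restart when a test of the committed policy fails, and they bound the number of restarts by the variation of the game. Since equilibria are not unique, this can be very pessimistic: a game that changes constantly may keep one equilibrium throughout. We compare with the fewest restarts possible in hindsight and determine the optimal competitive ratio for maintaining an $\epsilon$-equilibrium.

Let $D=m\log A$ for $m$ players with $A$ actions each. For correlated and coarse correlated equilibria the ratio is $\Theta(D/\epsilon^2)$. For Nash equilibria it is $\exp(\Theta(D^2/\epsilon^2))$, both for test-and-restart rules, even randomized ones, and for deterministic rules that see every game. It drops to $\Theta(D^2/\epsilon^2)$ for rules that see every game and also randomize. These bounds are independent of the time horizon and use no complexity assumptions. They are tight in $m$, $A$ and $\epsilon$ simultaneously when $\epsilon$ is below a constant and $A\ge(m/\epsilon^2)^2$. We also give consequences for bandit feedback and Markov games.

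## 1 Introduction

A natural way to act in a changing multi-agent system is to learn an equilibrium, commit to it, test it, and start again when the test fails. Jiang et al. (2023) develop this approach for non-stationary Markov games with bandit feedback. A restart is expensive: all players must be notified, an equilibrium must be learned again, and every recommendation may change.

Their analysis charges each restart to a change in the game. They also observe that two runs of a learning algorithm can reach different equilibria, which invalidates the replay tests used in single-agent learning. Non-uniqueness has a second consequence. One equilibrium of today's game may disappear tomorrow while another lasts indefinitely, so the number of restarts depends on which one is selected. We therefore ask:

*If a few equilibria would have sufficed in hindsight, how many restarts does an online learner need?*

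To our knowledge this question has not been studied. We answer it for Nash equilibria (NE), correlated equilibria (CE) and coarse correlated equilibria (CCE).

### 1.1 Main Contributions and Novelties

**1. A tight ratio for correlated equilibria (Sections 4 and 6).** A multiplicative update has competitive ratio $O(D/\epsilon^2)$, and we show that no rule does better.

**2. Horizon-free rules for Nash equilibria (Section 5).** We replace the multiplicative update by a branching update that preserves independence between players. This gives a test-and-restart rule with ratio $\exp(2D^2/\epsilon^2)$. It also gives a randomized rule with ratio $1+4D^2/\epsilon^2$ when every game is observed.

**3. Matching lower bounds (Section 6).** The exponent in the first bound and the order of the second are optimal. Neither randomization nor observing every game avoids the exponential ratio on its own. For two players and a small constant $\epsilon$, the two answers are $A^{\Theta(\log A)}$ and $\Theta(\log^2A)$. With three or more players the lower bounds hold even for cooperative games.

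**4. Bandit feedback and Markov games (Sections 5.3 and 6).** In matrix games of fixed size, the $\widetilde O(\Delta^{1/4}T^{3/4})$ regret of Jiang et al. can be obtained while changing the committed policy only $O(\log T)$ times as often as the hindsight optimum. In Markov games the advantage of correlation disappears: for Markov CCE, test-and-restart rules have a ratio exponential in the number of states.

### 1.2 Related Work

**Non-stationary games and bandits.** The closest work is Jiang et al. (2023), who build on Wei and Luo (2021). Zhang et al. (2022) and Anagnostides et al. (2023) prove full-information guarantees involving the variation of both payoffs and equilibria. Crippa et al. (2025) study how empirical play tracks the CCE set. These works bound regret or tracking error, and do not compare restarts with the hindsight optimum. For single-agent bandits, Abbasi-Yadkori et al. (2023) and Suk and Kpotufe (2022) bound regret by the number of changes of the best arm. Section 3 shows that the analogous statement fails in games.

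**Competitive analysis and mistake bounds.** Competitive recourse for convex constraints is studied by Bhattacharya et al. (2023), among others. Sets of Nash equilibria are not convex. Requiring a product policy resembles requiring a proper online learner, where the general randomized bound of Chase and Mehalel (2026) carries a factor $\log T$. We borrow several tools:

- the relative-entropy argument for multiplicative updates (Littlestone, 1988; Hardt and Rothblum, 2010);
- the enumeration of possible correction sequences (Ben-David et al., 2009);
- randomized marking and its weighted form (Fiat et al., 1991; Geulen et al., 2010);
- the approximate fingerprints of Angluin (1990).

**Quasi-polynomial bounds for Nash equilibria.** The exponent $\log^2A/\epsilon^2$ is familiar from the algorithm of Lipton et al. (2003), extended to many players by Babichenko et al. (2014). Conditional time lower bounds are due to Braverman et al. (2015) and Rubinstein (2016). Golowich (2026) also nearly matches the dependence on $\epsilon$. Daskalakis and Papadimitriou (2009) give an unconditional bound for oblivious algorithms. These results concern a single game and do not limit a computationally unbounded online rule.

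Our construction adapts the birthday idea of Aaronson et al. (2014) and is inspired by the Merlin–Arthur protocol of Aaronson and Wigderson (2009). Our branching update uses conditioning to obtain product distributions, an idea also used by Brandão and Harrow (2013).

## 2 Preliminaries

There are $m\ge2$ players with $A\ge2$ actions each. The joint action space is $\mathcal A$, and $D=\log|\mathcal A|=m\log A$. A game $M$ consists of mean rewards $R_i:\mathcal A\to[0,1]$. It is *cooperative* if all $R_i$ coincide. A policy is a distribution on $\mathcal A$. Markov games are treated in Section 5.3.

**Notions of equilibria.** For a player $i$ and a map $\psi$ from her action set to itself, define
$$f_{i,\psi}(a)=R_i(\psi(a_i),a_{-i})-R_i(a)\in[-1,1].$$
For CE, let $\mathcal F(M)$ contain all these functions. For NE and CCE, let it contain those with constant $\psi$. Put $\mathrm{Gap}^M(\pi)=\max_{f\in\mathcal F(M)}\mathbb E_\pi f$.

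**Definition 1.** A policy $\pi$ is an $\epsilon$-EQ of $M$ if $\mathrm{Gap}^M(\pi)\le\epsilon$ and, in the case of NE, $\pi$ is a product distribution.

**Non-stationarity measure.** The games $M^1,\dots,M^T$ are fixed in advance. Jiang et al. bound the dynamic regret $\sum_t\mathrm{Gap}^{M^t}(\pi^t)$ using the number $L$ of switches of the game or its total variation. We take the latter to be $\Delta=\sum_t\|M^{t+1}-M^t\|_\infty$. Our benchmark counts only changes that force a new equilibrium.

**Definition 2.** For $\alpha\ge0$, let $K_\alpha$ be the least number of intervals in a partition of $[T]$ such that the games in each interval have a common $\alpha$-EQ.

We have $K_\alpha\le L+1$, and $K_0$ can equal $1$ when $L$ and $\Delta$ are linear in $T$.

**Restart rules.** Fix $\alpha\ge0$ and $\epsilon\in(0,1]$. In every period $t$, a rule must hold an $(\alpha+\epsilon)$-EQ $\pi^t$ of $M^t$. It either keeps $\pi^{t-1}$ or *restarts* and chooses a policy. Let $J$ be the number of restarts, including the first period. We consider two kinds of rules.

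- A **test-triggered** rule is told only whether $\pi^{t-1}$ is an $(\alpha+\epsilon)$-EQ of $M^t$. It must restart if not, and may restart in any case. It sees $M^t$ when it restarts.
- A **monitoring** rule sees $M^t$ in every period before deciding.

Test-triggered rules model the architecture of Jiang et al. with exact and instantaneous testing and learning oracles. Rules have unlimited memory and computation.

**Definition 3.** The *competitive ratio* of a rule is the supremum of $\mathbb E[J]/K_\alpha$ over all finite sequences of games.

| Rule | CE and CCE | NE |
|---|---|---|
| Test-triggered, deterministic or randomized | $\Theta(D/\epsilon^2)$ | $\exp(\Theta(D^2/\epsilon^2))$ |
| Monitoring, deterministic | $\Theta(D/\epsilon^2)$ | $\exp(\Theta(D^2/\epsilon^2))$ |
| Monitoring, randomized | $\Theta(D/\epsilon^2)$ | $\Theta(D^2/\epsilon^2)$ |

*Table 1: Optimal ratios for $\alpha=0$, $\epsilon\le1/4000$ and $A\ge(m/\epsilon^2)^2$. The upper bounds hold for all parameters.*

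## 3 Challenges in Selecting a Lasting Equilibrium

One might first hope to replace $L$ by $K_0$ in a regret bound, as is possible for bandits. This cannot be done.

**Proposition 1.** *For every algorithm with bandit feedback, there is a sequence of $2\times2$ cooperative games with $K_0=1$ and expected dynamic regret at least $T/8$. This holds for NE, CE and CCE.*

We therefore use $K_\alpha$ as a benchmark for restarts. The obvious method is to list candidate policies and discard them as they fail. A grid gives $\exp(O(mA\log(mA/\epsilon)))$ candidates, which is exponential in $A$.

Sparse policies give a much shorter list for a single game. Here, however, a sparse approximation must preserve the incentive constraints of all $T$ games. The sampling argument of Babichenko et al. (2014) then gives $\exp(O(D\log(mAT/\epsilon)/\epsilon^2))$ candidates. The resulting deterministic bound exceeds $T$, and the randomized bound still grows with $T$. We avoid this by generating candidates from the games as they arrive.

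## 4 Warm-Up: Correlated Equilibria

Say that $\pi$ *fails* in $M$ if $\mathrm{Gap}^M(\pi)>\alpha+\epsilon$. In that case, fix $f\in\mathcal F(M)$ with $\mathbb E_\pi f>\alpha+\epsilon$ and define
$$\mu(a)\propto\pi(a)e^{-\epsilon f(a)}.\tag{1}$$

We maintain a pool of *nodes*, each consisting of a policy and a depth. The initial pool contains the uniform policy at depth $0$. A failing node of depth less than $\ell=\lfloor2D/\epsilon^2\rfloor$ has one child, the policy $\mu$ at the next depth. Nodes of depth $\ell$ have no children.

> **Protocol 1: Refine$(M)$**
> 1. While some node in the pool fails in $M$, replace it by its children.
> 2. If the pool is empty, begin a new *epoch*: restore the initial pool and repeat Step 1.

> **Algorithm 1: Test-triggered selection**
> 1. Keep the current policy while the test succeeds.
> 2. In the first period, and whenever the test fails, restart. Run Refine$(M^t)$ and commit to any node in the pool.

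**Proposition 2.** *For CE and CCE, Algorithm 1 has competitive ratio at most $1+2D/\epsilon^2$.*

*Remark 1.* Each update reduces the relative entropy from every common $\alpha$-EQ by $\epsilon^2/2$. An empty pool therefore proves that the benchmark has also had to change its policy.

## 5 Nash Equilibria

### 5.1 A Branching Update

The policy $\mu$ in (1) is correlated, so it is not a valid candidate for NE. For $a\in\mathcal A$, define instead the product policy
$$\mu^a=\bigotimes_{i=1}^m\mu_i(\,\cdot\mid a_1,\dots,a_{i-1}),\tag{2}$$
where $\mu_i(\cdot\mid\cdot)$ is the conditional law of player $i$'s action under $\mu$. For NE, the children of a failing node are these $b=A^{m-1}$ policies. All nodes have full support, so (2) is well defined.

**Lemma 1.** *Suppose $\pi$ fails in $M$ and $\pi^*$ is an $\alpha$-EQ of $M$. Then*
$$\mathrm{KL}(\pi^*\|\mu)\le\mathrm{KL}(\pi^*\|\pi)-\epsilon^2/2.$$
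*If $\pi^*$ is a product policy, the same inequality holds with some $\mu^a$ in place of $\mu$.*

The rule does not know which child makes progress, so it keeps all of them.

### 5.2 Main Algorithm

A monitoring rule can discard candidates without having committed to them. Give a node of depth $j$ the weight $(2b)^{-j}$.

> **Algorithm 2: Randomized selection with monitoring.** In each period $t$:
> 1. Run Refine$(M^t)$. Let $q_t$ be the normalized weights on the pool.
> 2. If an epoch has just begun, restart with a node drawn from $q_t$.
> 3. Otherwise, keep the current node if it is still in the pool. If it is not, restart with a node $v$ of the pool drawn with probability proportional to $q_t(v)-q_{t-1}(v)$, where $q_{t-1}(v)=0$ for new nodes.

Define
$$\Lambda=\min\{2D^2/\epsilon^2,\ mA\log(3mA/\epsilon)\}.$$
When the second term is smaller, both algorithms use a grid as their initial pool. It consists of all product policies whose individual probabilities are multiples of $1/\lceil mA/\epsilon\rceil$. Grid nodes have weight $1$ and no children.

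**Theorem 1.** *For NE, Algorithm 1 has competitive ratio at most $e^\Lambda$, and Algorithm 2 has competitive ratio at most $1+2\Lambda$.*

### 5.3 Bandit Feedback and Markov Games

Algorithm 2 can choose the policy in each commit phase of restarted explore-then-commit.

**Corollary 1.** *Suppose feedback is bandit and the total variation is at most a known $\Delta\in[1,T/|\mathcal A|]$. There is a restarted explore-then-commit algorithm with expected dynamic Nash regret $\widetilde O((|\mathcal A|\Delta)^{1/4}T^{3/4})$ whose committed policy changes $O(K_0\,mA\log T)$ times in expectation. It does not need to know $K_0$.*

The algorithm still explores periodically. The count refers to changes from one commit phase to the next.

Now consider episodic Markov games with $S$ states and horizon $H$. As in Jiang et al., policies and strategy modifications are Markov, and gaps are measured at the initial state.

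**Corollary 2.** *In Markov games, the ratios of Theorem 1 are achievable for each of NE, CE and CCE with $\Lambda=2H^4S^2D^2/\epsilon^2$.*

## 6 Lower Bounds

In this section $\alpha=0$, so the benchmark must use exact equilibria.

**Theorem 2.** *Let $\epsilon\le1/4000$ and $A\ge4096$. There is an integer $n=\Omega(\min\{mA,m^2/\epsilon^2\})$, with $n=\Omega(D^2/\epsilon^2)$ when $A\ge(m/\epsilon^2)^2$, such that the following hold for NE.*

*(a) Every deterministic monitoring rule has ratio at least $2^n-1$.*

*(b) Every randomized test-triggered rule has ratio at least $2^{n-2}$.*

*(c) Every randomized monitoring rule has ratio at least $\lfloor n/4\rfloor/8$.*

*For $m\ge3$, all games in the construction are cooperative.*

Thus $n=\Theta(\Lambda)$ when $A\ge(m/\epsilon^2)^2$. In the rest of the stated range, $n$ and $\Lambda$ differ by a factor $O(\log^2(mA/\epsilon))$.

*Remark 2.* The lasting equilibrium encodes a secret of order $n$ bits. One player's mixed action can carry about $\log A/\epsilon^2$ symbols of $\log A$ bits each, with every symbol readable at advantage of order $\epsilon$. Among $m$ players choosing partners at random, some pair choose each other with constant probability. This lets each of about $m^2$ pairs hold its own string.

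One game requires partners to agree on their string. A correlated policy could satisfy it by mixing over secrets. Independent players must commit to a particular guess, which a later game can then exclude.

*Remark 3.* Each construction has $K_0=1$ and works from any initial state of the rule. Concatenating copies shows that an additive constant in the definition of the ratio would not help.

The next result completes Table 1.

**Proposition 3.** *Let $\epsilon\le1/4000$ and $A\ge(m/\epsilon^2)^2$. For CE and CCE, every randomized monitoring rule has ratio $\Omega(D/\epsilon^2)$.*

A Markov policy randomizes independently across steps, even when it correlates the players. This brings back the exponential ratio.

**Proposition 4.** *Let $\epsilon<1/24$ and $S\ge17$. Consider cooperative Markov games with $m=A=2$ and $H=3$. For each of NE, CE and CCE, all deterministic monitoring rules and all randomized test-triggered rules have ratio $\Omega(2^{S/8})$.*

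## 7 Conclusions

The number of restarts can be bounded by the number of necessary equilibrium changes, however much the game varies. The factor is logarithmic in the size of the game for correlated equilibria. For Nash equilibria it is quasi-polynomial under the test-and-restart architecture, and squared-logarithmic with monitoring and randomization together. Our rules are centralized, and the Nash rules may store $e^\Lambda$ policies.

Two questions remain. First, the sequences in Theorem 2(b) and (c) can be very long, and we do not know the optimal ratio as a function of a prescribed horizon. Second, our two-player construction uses one non-cooperative game, so the ratio for two-player cooperative games is open.

## References

- S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC, 2014.
- S. Aaronson, A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.
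- Y. Abbasi-Yadkori, A. György, N. Lazić. A new look at dynamic regret for non-stationary stochastic bandits. *JMLR*, 2023.
- I. Anagnostides, I. Panageas, G. Farina, T. Sandholm. On the convergence of no-regret learning dynamics in time-varying games. arXiv:2301.11241, 2023.
- D. Angluin. Negative results for equivalence queries. *Machine Learning*, 1990.
- Y. Babichenko, S. Barman, R. Peretz. Simple approximate equilibria in large games. EC, 2014.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- S. Bhattacharya, N. Buchbinder, R. Levin, T. Saranurak. Chasing positive bodies. FOCS, 2023.
- F. Brandão, A. Harrow. Quantum de Finetti theorems under local measurements with applications. STOC, 2013.
- M. Braverman, Y. K. Ko, O. Weinstein. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the exponential time hypothesis. SODA, 2015.
- Z. Chase, I. Mehalel. Optimal randomized proper online learning. arXiv:2609.21445, 2026.
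- L. Crippa, Y. Gur, B. Light. Equilibria under dynamic benchmark consistency in non-stationary multi-agent systems. arXiv:2501.11897, 2025.
- C. Daskalakis, C. Papadimitriou. On oblivious PTAS's for Nash equilibrium. STOC, 2009.
- A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, N. Young. Competitive paging algorithms. *J. Algorithms*, 1991.
- S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.
- N. Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136, 2026.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- H. Jiang, Q. Cui, Z. Xiong, M. Fazel, S. S. Du. A black-box approach for non-stationary multi-agent reinforcement learning. arXiv:2306.07465, 2023.
- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izvestiya*, 1977.
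- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC, 2003.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.
- J. Suk, S. Kpotufe. Tracking most significant arm switches in bandits. COLT, 2022.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.
- M. Zhang, P. Zhao, H. Luo, Z.-H. Zhou. No-regret learning in time-varying zero-sum games. ICML, 2022.

## A Omitted Proofs in Section 3

**Proof of Proposition 1.** Choose one of the two actions, $v$, uniformly, and call the other $\bar v$. Draw independent uniform signs $\xi_t$. Let $R^t(v,v)=(1+\xi_t)/2$, and let all other entries be $1/2$. Both players receive the same Bernoulli reward. The profile $(\bar v,\bar v)$ is an exact NE of every game.

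The observed rewards are independent fair coins, so $\pi^t$ is independent of $(v,\xi_t)$. If $\xi_t=1$, player 1 gains $\frac12\pi^t(\bar v,v)$ by always playing $v$. If $\xi_t=-1$, she gains $\frac12\pi^t(v,v)$ by always playing $\bar v$. The expected gap is therefore at least $\frac14\mathbb E[\pi^t(a_2=v)]=\frac18$. Averaging gives a fixed sequence with the claimed regret. ∎

## B Omitted Proofs in Sections 4 and 5

**Proof of Lemma 1.** By Hoeffding's lemma,
$$\mathrm{KL}(\pi^*\|\mu)-\mathrm{KL}(\pi^*\|\pi)=\epsilon\,\mathbb E_{\pi^*}f+\log\mathbb E_\pi e^{-\epsilon f}\le\epsilon(\mathbb E_{\pi^*}f-\mathbb E_\pi f)+\frac{\epsilon^2}2\le-\frac{\epsilon^2}2.$$
If $\pi^*$ is a product, the chain rule gives
$$\mathrm{KL}(\pi^*\|\mu)=\mathbb E_{a\sim\pi^*}\sum_i\mathrm{KL}\big(\pi_i^*\,\|\,\mu_i(\cdot\mid a_{<i})\big)=\mathbb E_{a\sim\pi^*}\mathrm{KL}(\pi^*\|\mu^a).$$
Some $a$ attains at most this average. ∎

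**Proof of Proposition 2 and Theorem 1.** Take $b=1$ for CE and CCE.

*The number of epochs.* We claim that the pool cannot become empty while it is refined with games that share an $\alpha$-EQ $\pi^*$. Call a node $\pi$ of depth $j$ *good* if $\mathrm{KL}(\pi^*\|\pi)\le D-j\epsilon^2/2$. The initial node is good. If a good node fails, Lemma 1 gives $0\le D-(j+1)\epsilon^2/2$. Hence $j<\ell$, and the node has a good child.

For the grid, round each factor of $\pi^*$ to a grid distribution within $\ell_1$ distance $\epsilon/m$. The resulting product is within $\ell_1$ distance $\epsilon$ of $\pi^*$, so it never fails. This proves the claim.

Every game has an exact NE, so Step 2 of Refine leaves a nonempty pool. If consecutive epochs begin at $t<t'$, the claim shows that $M^t,\dots,M^{t'}$ have no common $\alpha$-EQ. Different epochs thus begin in different intervals of an optimal partition. There are at most $K_\alpha$ epochs.

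*Algorithm 1.* The nodes created in an epoch form a tree of depth at most $\ell$ and branching at most $b$. A failed node is removed, so each node is selected at most once. An epoch has at most $\sum_{j=0}^\ell b^j$ restarts. For $b=1$ this is $\ell+1$. For NE it is at most $(2b)^\ell\le e^{2D^2/\epsilon^2}$, since $2b\le|\mathcal A|$. For the grid the bound is its size, which is at most $(3mA/\epsilon)^{mA}$.

*Algorithm 2.* The pools depend only on the game sequence. Within an epoch, let $W_t$ be the total weight after period $t$, and let $\theta_t$ be the $q_{t-1}$-mass of the nodes that fail in $M^t$. Replacing a node by its children at least halves its weight, so
$$W_t\le(1-\theta_t/2)W_{t-1}.\tag{3}$$

In particular $q_t(v)\ge q_{t-1}(v)$ on the new pool, and these differences sum to $\theta_t$. Step 3 is therefore well defined. By induction the held node has law $q_t$, and the restart probability in period $t$ is $\theta_t$.

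The weight of a nonempty tree pool lies in $[(2b)^{-\ell},1]$. By (3), the sum of $\theta_t$ over the periods of an epoch after its first is at most $2\ell\log(2b)\le4D^2/\epsilon^2$. For the grid, it is at most twice the logarithm of the grid size. Adding the first restart gives at most $1+2\Lambda$ expected restarts per epoch. ∎

**Proof of Corollary 1.** Set
$$\epsilon=(|\mathcal A|\Delta/T)^{1/4},\qquad C=\lceil3|\mathcal A|\epsilon^{-2}\log(2m|\mathcal A|T^2)\rceil,\qquad T_1=\lceil2C/\epsilon\rceil.$$
Use blocks of $T_1$ episodes, and play uniformly in the first $C$ episodes of each block. Estimate $R_i(a)$ by the average of $|\mathcal A|\mathbf 1[a^t=a]r_i^t$ over these episodes, clipped to $[0,1]$. Pass the estimated game to Algorithm 2 with $\alpha=2\epsilon$, and play its policy for the rest of the block. The estimates are independent of the coins of Algorithm 2, so Theorem 1 applies conditionally on them.

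By Bernstein's inequality and a union bound, with probability at least $1-1/T$ every estimate is entrywise within $\epsilon$ of the average game of its exploration phase. Assume this event, and note that the gap is $2$-Lipschitz in the game.

A common exact NE of an exploration phase is an exact NE of its average game, and hence a $2\epsilon$-NE of the estimate. At most $K_0-1$ phases cross a boundary of the optimal partition. The estimated sequence therefore has $K_{2\epsilon}\le2K_0-1$. Since $\Lambda=O(mA\log T)$, the bound on policy changes follows.

A committed policy has gap at most $5\epsilon$ plus twice the variation of its block. The regret is at most
$$C(T/T_1+1)+5\epsilon T+2T_1\Delta=\widetilde O(\epsilon T).$$
The failure event adds at most $1$ to each expectation. ∎

**Proof of Corollary 2.** A Markov policy defines a distribution on tables $\omega\in\mathcal A^{SH}$, by drawing a joint action independently for each step and state. This distribution is a product over pairs $(h,s)$. For NE it is a product over triples $(h,s,i)$. Conversely, every such product is a policy of the required type.

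An episode uses each pair $(h,s)$ at most once. The gain from any fixed Markov deviation is therefore $\mathbb E_\omega f(\omega)$ for a function $f$ with $|f|\le H$. Apply (1) to $f/H$ with $\alpha/H$ and $\epsilon/H$, and apply (2) to the factors just described. The proof of Theorem 1 then goes through with $SHD$ in place of $D$. ∎

## C Omitted Proofs in Section 6

### C.1 Encoding Symbols in a Mixed Action

The first lemma rests on an embedding of the type introduced by Kashin (1977).

**Lemma 2.** *Let $k,d,Q$ be positive integers, let $N=kd$, and let $0<\lambda\le1/(4\sqrt d)$. There are a set $Y$ of size $64dQ2^k$ and a function $B:[N]\times[Q]\times Y\to\{\pm1\}$ with the following property. For every $v\in\mathbb R^{N\times Q}$ whose rows have Euclidean norm at most $1$, some distribution $\nu_v$ on $Y$ satisfies*
$$\mathbb E_{y\sim\nu_v}B(u,w,y)=\lambda v(u,w)\quad\text{for all }u,w.$$

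*Proof.* Let $r=dQ$, and draw $\xi_1,\dots,\xi_{64r}$ independently and uniformly from $\{\pm1\}^r$. For a unit vector $\theta$, the variable $\langle\xi_1,\theta\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|\langle\xi_1,\theta\rangle|\ge1/\sqrt3$.

Let $\sigma_s$ be independent uniform signs. The contraction inequality (Ledoux and Talagrand, 1991) states that $\mathbb E\sup_{x\in U}\sum_s\sigma_s|x_s|\le\mathbb E\sup_{x\in U}\sum_s\sigma_sx_s$ for bounded $U$. Together with symmetrization, it gives
$$\mathbb E\sup_{\|\theta\|_2=1}\Big(\mathbb E|\langle\xi_1,\theta\rangle|-\operatorname{avg}_s|\langle\xi_s,\theta\rangle|\Big)\le2\,\mathbb E\big\|\operatorname{avg}_s\sigma_s\xi_s\big\|_2\le\frac14.$$
We can thus fix the vectors so that $\operatorname{avg}_s|\langle\xi_s,\theta\rangle|\ge1/4$ for all unit $\theta$. The left side is the support function of the compact convex set $\{\operatorname{avg}_s\gamma_s\xi_s:|\gamma_s|\le1\}$. This set therefore contains the ball of radius $1/4$.

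Write $u=(e,u')\in[k]\times[d]$, and index the coordinates of $\xi_s$ by $[d]\times[Q]$. For each $e$, the corresponding block of $\lambda v$ has norm at most $1/4$. It equals $\operatorname{avg}_s\gamma_s^e\xi_s$ for some $\gamma^e_s\in[-1,1]$. Put
$$Y=[64r]\times\{\pm1\}^k,\qquad B\big((e,u'),w,(s,\beta)\big)=\beta_e\,\xi_s(u',w).$$
Under $\nu_v$, draw $s$ uniformly and then draw independent signs $\beta_e$ with means $\gamma_s^e$. ∎

### C.2 The Construction

**Parameters.** Set
$$\lambda=1000\epsilon,\qquad d_0=\lfloor1/(16\lambda^2)\rfloor\ge1,\qquad P=\max\{1,\lfloor(m-1)/2\rfloor\}\ge m/4.$$
We choose positive integers $p\le P$, $d\le d_0$ and $k$ with
$$256\,p\,d\,8^k<A,\tag{4}$$
and put
$$N=kd,\qquad Q=4^{k+1},\qquad G=\lfloor P/p\rfloor,\qquad n=Gp^2Nk.$$

If $A\ge(m/\epsilon^2)^2$, take $p=P$, $d=d_0$ and $k=\lfloor\frac16\log_2A\rfloor$. Then $256pd<\sqrt A$ and $8^k\le\sqrt A$. So (4) holds, and $n=P^2k^2d_0=\Omega(D^2/\epsilon^2)$.

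Otherwise let $A'=\lfloor A/4096\rfloor$, and take $k=1$, $p=\min\{P,A'\}$ and $d=\min\{d_0,\lfloor A'/p\rfloor\}$. Then (4) holds, $Gp\ge P/2$, and $pd\ge\frac12\min\{Pd_0,A'\}$. Hence $n=\Omega(\min\{m^2/\epsilon^2,mA\})$.

Write $\mathrm{agr}(c,c')$ for the fraction of positions in which two strings agree. For fixed $c\in[Q]^s$ and uniform $c'$, a union bound over sets of positions gives
$$\Pr[\mathrm{agr}(c,c')>1/2]\le2^sQ^{-s/2}=2^{-ks}.\tag{5}$$

**Players and messages.** Form $G$ disjoint groups, each with a team of $p$ *pointers* and a team of $p$ *carriers*. Each team is indexed by $[p]$. Take $Y$ and $B$ from Lemma 2.

- A pointer's message is $(j,u,w)\in[p]\times[N]\times[Q]$. Its *label* is $(j,u)$.
- A carrier's message is $(i,y)\in[p]\times Y$. Its *label* is $i$.
- Any other player has a single message. There is such a player when $m\ge3$.

Each player has a distinguished action $\bot$. By (4), we can map all her actions to messages so that every message is the image of an action other than $\bot$. Functions of messages are viewed as functions of actions through these maps.

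**Secrets.** A *cell* is a pair $x=(j,u)$, where $j$ is a carrier in any group and $u\in[N]$. There are $GpN$ cells. A *secret* $z$ assigns a word $z_x\in[Q]^p$ to each cell, so it has $n/k$ symbols in total.

Define a product policy $\pi_z$ that never uses $\bot$. Within each group:

- pointer $i$ draws $(j,u)$ uniformly and sends $w=z_{(j,u)}(i)$;
- carrier $j$ draws $i$ uniformly and sends $y\sim\nu_v$, where $v(u,w)=\mathbf 1[w=z_{(j,u)}(i)]$.

For a cell $x=(j,u)$ and a word $c\in[Q]^p$, let $h_{x,c}=B(u,c(i),y)$, where $(i,y)$ is carrier $j$'s message. By Lemma 2,
$$\mathbb E_{\pi_z}h_{x,c}=\lambda\,\mathrm{agr}(c,z_x).\tag{6}$$

**Matching.** In a given group, pointer $i$ and carrier $j$ are *matched* if their labels name each other. Let $X$ be the number of matched pairs. Let $g$ be the average of $B(u_i,w_i,y_j)$ over these pairs, with $g=0$ if $X=0$.

Under independent uniform labels, $\mathbb EX=1$ and $\mathbb EX(X-1)=(p-1)^2/p^2\le1$. Therefore
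$$\kappa:=\Pr[X\ge1]\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac12.$$
By symmetry, for every $i,j,u$, and with $0/0=0$,
$$\mathbb E\left[\frac{\mathbf 1[(i,j)\text{ matched},\ u_i=u]}{X}\right]=\frac{\kappa}{p^2N}.\tag{7}$$
In particular $\mathbb E_{\pi_z}g=\kappa\lambda$ for every $z$.

**Constraints.** A *constraint* is a function of the messages with values in $[-1,1]$. The *base constraints* are the following, for each group:

- the matching constraint $(\kappa\lambda-g)/2$;
- for each team and each set $E$ of its label vectors, the function $\mathbf 1[\text{labels}\in E]-\mathrm{unif}(E)$.

Each has mean zero under every $\pi_z$. All other constraints in the proof of Theorem 2 depend only on carriers. Thus every constraint we use ignores some player, except for the matching constraint when $m=2$.

**Lemma 3.** *Each such constraint $f$ has an associated pair of games with these properties.*

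*(i) If $\mathbb E_{\pi_z}f\le0$, then $\pi_z$ is an exact NE of both games. When $f$ ignores a player, this holds for every product policy that avoids $\bot$.*

*(ii) Every common $\epsilon$-CCE $\pi$ of the two games satisfies $\mathbb E_\pi f\le4\epsilon$.*

*Both games are cooperative when $f$ ignores a player.*

*Proof.* Suppose $f$ ignores player $r$. Use the common rewards
$$\tfrac12-\tfrac12\mathbf 1[a_r=\bot]\qquad\text{and}\qquad\tfrac12+\tfrac12\mathbf 1[a_r=\bot]\,f.$$
Under a product policy avoiding $\bot$, only a deviation by $r$ to $\bot$ changes the reward. It gains $-\frac12$ in the first game and $\frac12\mathbb Ef$ in the second. This proves (i).

For (ii), the first game gives $\pi(a_r=\bot)\le2\epsilon$. Deviating to $\bot$ in the second gives $\mathbb E_\pi[\mathbf 1[a_r\ne\bot]f]\le2\epsilon$. Since $f\le1$, these imply (ii).

It remains to treat the matching constraint for $m=2$, where $p=\kappa=1$. Let $r$ be the pointer and keep the first game. In the second game, give the carrier a constant reward. Give the pointer $(1+\lambda)/2$ for $\bot$ and $(1+g)/2$ otherwise.

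Against $\pi_z$, any other action with message $(1,u,w)$ earns $(1+\lambda\mathbf 1[w=z_{(1,u)}(1)])/2$. So all actions she uses are best responses, which proves (i). Under any $\pi$, deviating to $\bot$ gains $\mathbb E_\pi[\mathbf 1[a_r\ne\bot]f]$, and (ii) follows as before. ∎

The next lemma is the step that uses independence between players.

**Lemma 4.** *If a product policy $\pi$ has $\mathbb E_\pi f\le4\epsilon$ for every base constraint, there is a secret $\hat z$ with*
$$\operatorname{avg}_x\mathbb E_\pi h_{x,\hat z_x}\ge\lambda-64\epsilon.$$

*Proof.* It suffices to treat the cells of one group. The label vector of each team is within total variation $4\epsilon$ of uniform. The teams are independent, so the vector of all labels is within $8\epsilon$ of uniform.

Let $\tilde\pi$ give each player an independent uniform label, and keep her conditional law of message given label. Choose this law arbitrarily for labels of probability zero. The message laws under $\pi$ and $\tilde\pi$ arise by applying the same kernel to their label laws. Expectations of $[-1,1]$-valued functions thus differ by at most $16\epsilon$. The matching constraint then gives
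$$\mathbb E_{\tilde\pi}g\ge\kappa\lambda-24\epsilon.$$

Define $\phi_j(i,u,w)=\mathbb E_{\tilde\pi}[B(u,w,y_j)\mid\text{carrier }j\text{ has label }i]$. Let $\hat z_{(j,u)}(i)$ maximize it over $w$.

Conditionally on all labels, the messages are independent. If $(i,j)$ is matched and $u_i=u$, the conditional mean of $B(u,w_i,y_j)$ is therefore at most $\max_w\phi_j(i,u,w)$. By (7),
$$\mathbb E_{\tilde\pi}g\le\kappa\operatorname{avg}_{i,j,u}\max_w\phi_j(i,u,w)=\kappa\operatorname{avg}_x\mathbb E_{\tilde\pi}h_{x,\hat z_x}.$$
Since $\kappa\ge1/2$, the last average is at least $\lambda-48\epsilon$. Returning to $\pi$ loses at most $16\epsilon$. ∎

### C.3 Proof of Theorem 2

**Lemma 5.** *Let $\mathcal L$ be a finite list of games with no common $\epsilon$-EQ, and let $n\ge1$ be an integer. Suppose there is a random policy $\pi^*$ that, for each game in $\mathcal L$, is an exact equilibrium with probability at least $1-2^{-n}$. Then deterministic monitoring rules have ratio at least $2^n-1$, and randomized test-triggered rules have ratio at least $2^{n-2}$.*

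*Proof.* Against a deterministic rule, start with any game in $\mathcal L$. Afterwards always present a game of $\mathcal L$ in which the held policy fails. Stop after $2^n-1$ periods. The rule restarts in every period, while a union bound shows that these games have a common exact equilibrium.

For a test-triggered rule, let the *reference sequence* consist of $2^{n-1}$ copies of $\mathcal L$. Draw $\pi^*$. Form the actual sequence by replacing each game in which $\pi^*$ is not an exact equilibrium with a constant-reward game. The actual sequence has $K_0=1$.

Fix the rule's coins and run it on the reference sequence. It restarts in every copy of $\mathcal L$. With probability at least $1/2$ over $\pi^*$, none of the games at its first $2^{n-1}$ restarts is replaced.

On this event, the actual run agrees with the reference run through these restarts, by induction on the period. In a restart period, both runs face the same game. In any other period, the test succeeds in the reference game, and it also succeeds in a constant-reward game. Hence $\mathbb EJ\ge2^{n-2}$, and averaging gives a fixed sequence. ∎

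**Parts (a) and (b).** For each secret $c$, define the constraint
$$f_c=\tfrac12\big(\operatorname{avg}_xh_{x,c_x}-\lambda/2\big).$$
Let $\mathcal L$ contain the games of all base constraints and all $f_c$. If $\pi$ were a common $\epsilon$-NE, Lemma 4 and the constraint $f_{\hat z}$ would give
$$\lambda-64\epsilon\le\operatorname{avg}_x\mathbb E_\pi h_{x,\hat z_x}\le\lambda/2+8\epsilon.$$
This contradicts $\lambda=1000\epsilon$.

Now draw $z$ uniformly. By (6), $\mathbb E_{\pi_z}f_c\le0$ unless $z$ agrees with $c$ in more than half of its $n/k$ symbols. By (5), that event has probability at most $2^{-n}$. Lemma 5 applies with $\pi^*=\pi_z$.

**Part (c).** By (5), greedy selection gives a code $\mathcal C\subseteq[Q]^p$ of size $2^{kp}$ in which distinct words have agreement at most $1/2$. Consequently, any word has agreement above $3/4$ with at most one codeword.

Maintain a set $\mathcal C_x$ for every cell, initially equal to $\mathcal C$. A *sweep* presents the games of all base constraints and of all constraints
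$$\tfrac12\Big(h_{x,c}-\lambda\max_{c'\in\mathcal C_x}\mathrm{agr}(c,c')\Big),\qquad x\text{ a cell},\ c\in[Q]^p.\tag{8}$$
The sequence consists of $\lfloor n/4\rfloor$ rounds, each with three steps:

1. Present a sweep.
2. Choose a cell $x$ uniformly. If $|\mathcal C_x|>1$, delete a uniformly random half of $\mathcal C_x$.
3. Present another sweep.

Choose each $z_x$ from the final set $\mathcal C_x$. By (6) and Lemma 3, $\pi_z$ is an exact NE of every game presented. Thus $K_0=1$.

We show that each round contains a restart with probability at least $1/8$. Condition on the history through Step 1, and suppose that step had no restart. The held policy $\pi$ is then an $\epsilon$-NE of the whole sweep. Take $\hat z$ from Lemma 4 and put $\rho_x=\mathbb E_\pi h_{x,\hat z_x}$.

By (8), the numbers $\lambda+8\epsilon-\rho_x$ are nonnegative. By Lemma 4, their average is at most $72\epsilon$. So at least half the cells satisfy
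$$\rho_x\ge\lambda-136\epsilon>\tfrac34\lambda+8\epsilon.\tag{9}$$
There are $n/(kp)$ cells, and a set becomes a singleton only after $kp$ halvings. At most a quarter of the sets are therefore singletons. With probability at least $1/4$, Step 2 selects a cell that satisfies (9) and has $|\mathcal C_x|>1$.

Given such a cell, with probability at least $1/2$ no remaining codeword has agreement above $3/4$ with $\hat z_x$. By (9), the new constraint (8) for $c=\hat z_x$ then has mean above $4\epsilon$ under $\pi$. Lemma 3 forces a restart in Step 3.

Hence $\mathbb EJ\ge\lfloor n/4\rfloor/8$. The sequence was drawn independently of the rule, so some fixed sequence attains this bound. ∎

### C.4 Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Use $\lambda$, $d=d_0$ and $k=\lfloor\frac16\log_2A\rfloor$ as in Section C.2, and apply Lemma 2 with $Q=1$. Give each player $j<m$ the message set $Y$. For each pair $(j,u)\in[m-1]\times[N]$ in turn, draw a uniform sign $v_j(u)$ and present the two games of the constraint
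$$\tfrac12\big(\lambda-v_j(u)B(u,1,y_j)\big).$$
These constraints ignore player $m$. The product policy that avoids $\bot$ and draws $y_j\sim\nu_{v_j}$ gives each of them mean zero. By Lemma 3, $K_0=1$.

The constraints for the two possible signs sum to $\lambda>8\epsilon$. The policy held before a sign is drawn can thus be an $\epsilon$-CCE of both games for at most one sign. Every $\epsilon$-CE is an $\epsilon$-CCE, so in both cases
$$\mathbb EJ\ge(m-1)N/2=\Omega(D/\epsilon^2).\qquad∎$$

**Proof of Proposition 4.** Let $s=S-1$ and use states $0,1,\dots,s$, with initial state $0$. Player 1 has actions $\pm1$. Player 2 has actions *stop* and *enter*, which matter only at step 1.

Stopping gives reward $\tau$ and leads to state $0$. Entering gives reward $0$ and leads to a uniform state $j\in[s]$. From step 2 on, state $0$ is absorbing. All rewards are common, and unspecified rewards are zero. The list $\mathcal L$ has three kinds of games.

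1. One game has $\tau=1$.
2. For each sign $\sigma$, one game has $\tau=0$. At step 2, state $j$ persists if player 1 plays $\sigma$, and moves to $0$ otherwise. At step 3, playing $-\sigma$ in a nonzero state gives reward $1$.
3. For each $c\in\{\pm1\}^s$, one game has $\tau=3/4$. Playing $c_j$ in state $j$ at step 2 gives reward $1$.

Suppose a Markov policy is an $\epsilon$-CCE of all these games. The first game shows that player 2 stops with probability at least $1-\epsilon\ge1/2$. In every game, the value of entering is therefore at most $\tau+2\epsilon$.

Let $x_j$ and $y_j$ be player 1's mean actions in state $j$ at steps 2 and 3. Adding the bounds for the two games of the second kind gives
$$\operatorname{avg}_j\frac{1-x_jy_j}2\le4\epsilon,\qquad\text{so}\qquad\operatorname{avg}_j|x_j|\ge1-8\epsilon.$$
In the game of the third kind with $c_jx_j=|x_j|$, entering then has value at least $1-4\epsilon$. This exceeds $3/4+2\epsilon$, a contradiction. So $\mathcal L$ has no common $\epsilon$-CCE, and hence no common $\epsilon$-CE or $\epsilon$-NE.

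For uniform $z\in\{\pm1\}^s$, let $\pi^*$ stop at step 1 and prescribe $z_j$ in state $j$ at both later steps. It is an exact NE of all games of the first two kinds. It is an exact NE of the game indexed by $c$ unless $\mathrm{agr}(c,z)>3/4$. By Hoeffding's inequality, this has probability at most $e^{-s/8}$. The proof of Lemma 5 applies unchanged to Markov games, with $n=\lfloor s/8\rfloor$. ∎
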